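# Decentralized Federated Learning With Private Batteries: Exact Optimality and the Inverse-Square Cost of Coordination

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized federated learning (DFL) with energy harvesting, the optimal power control policy reads every battery in every time slot. We determine how often the devices actually have to report their energy when the channel state is known. First, any centralized policy designed for battery capacity $B$ can be reproduced exactly, without a coordinator, by devices of capacity $B+D$. Each device broadcasts a few bits with probability at most $2\pi^2\sigma^2/D^2$ per slot, where $\sigma^2$ is the variance of its harvest. The transmit powers and the learned models have the same distribution as under central control, and no battery is ever overdrawn. The bound is independent of the network, the horizon and $B$, and it is optimal within a factor $\pi^2/2$ as $D\to\infty$. Second, for every network with generic mean harvest rates and large batteries, we identify the devices that need to report and prove a sharp threshold at $4\sigma^2/B^2$ reports per slot. Below it, the best optimality gap is of order $1/B$, as with no reports at all. Above it, the gap is exponentially small. Finally, when reports consume battery energy, we obtain the optimal $1/B^2$ gap with its exact constant.

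## I. Introduction

Decentralized federated learning (DFL) trains a model over device-to-device links without a server. Energy harvesting (EH) lets such a network run indefinitely, but it makes each device's energy supply random. Since transmissions interfere, the best power for one device depends on the energy available to the others.

Zhang, Cao, and Letaief [1] formulated scheduling and power control for this system as a multi-agent Markov decision process (MDP). They named the repeated collection of device states, and the coordinator that collects them, as two main obstacles to using the optimal policy. They then proposed a policy iteration algorithm in which each device reads its two-hop neighborhood in every slot. Their analysis builds on [2], which bounds the loss from localization in entropy-regularized MDPs.

We adopt the model of [1] but do not use its optimality theorem. In the parameter range of that theorem, the estimate in [1, Appendix B] keeps the probabilities of any two power levels within a factor $\exp(1/(8m|\mathcal P|^2))$, where $m$ is the number of devices and $\mathcal P$ is the joint action set. The iterates therefore cannot approach a deterministic optimal policy.

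Several studies have examined finite batteries and limited battery information. In [3] and [4], the authors designed policies whose utility approaches the infinite-battery optimum as the capacity grows. In [5], an EH transmitter and an EH receiver were coordinated through occasional one-bit feedback, with asymptotically optimal throughput. For multi-agent MDPs with costly state sharing, [6] gave a dynamic program over beliefs. These works do not determine how much battery information a network needs.

A related literature tracks a random state with few messages. Sampling a diffusion whenever it has moved by $A$ takes of order $1/A^2$ samples per unit time [7]. In [8], this scaling was obtained for queue lengths and used for asymptotically optimal load balancing. An estimated battery process, however, does not have the law of a real one, so an arbitrary MDP policy that is fed such estimates loses its guarantee. Reconstructions with exactly the law of the source have been studied in block coding [9] and causal Gaussian filtering [10], under average distortion. Energy causality instead requires a bound on the cumulative error along every sample path.

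In this paper, we construct from rare reports a common *virtual harvest* sequence. It has exactly the law of the real harvests, and its running total always stays within a window of width $D$ around the real total. Every device can then run the centralized policy on virtual batteries. We also prove converses for all policies based on reports.

### A. Contributions

- **Exact emulation.** Extra capacity $D$ and at most $2\pi^2\sigma^2/D^2$ reports per device per slot suffice to reproduce any centralized policy (Theorem 1). No such universal guarantee is possible with a constant below $4$ (Corollary 3).
- **A sharp threshold.** For generic harvest rates, a linear program identifies the devices that need to report. Their critical report rate is $4\sigma^2/B^2$, where the gap changes from $\Theta(1/B)$ to $e^{-\Omega(B)}$ (Theorem 2).
- **The limit of a self-powered network.** When reports are paid for from the battery, we determine the leading term of the optimal gap (Corollary 2).

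### B. Organization and Notations

Section II gives the model. Section III develops the emulation algorithm, and Section IV establishes the threshold. Section V treats an example, and Section VI concludes. The longer proofs are in the Appendix.

*Notations:* We write $[m]=\{1,\dots,m\}$ and $x^+=\max\{x,0\}$. Bold letters are vectors, $\mathbf 1\{\cdot\}$ is an indicator, and $\mathrm i=\sqrt{-1}$.

## II. System Model

### A. Communication Model

There are $m$ devices on a connected graph, with neighbor sets $\mathcal N_i$ and doubly stochastic mixing weights $a_{i,j}$. The channel gains $\mathbf h_t=(h_{i,j,t})$ form an irreducible finite Markov chain with stationary law $\psi$.

In slot $t$, device $i$ chooses a power $p_{i,t}$ from a finite set $\mathcal P_i$ containing $0$. Computation and transmission consume energy $e_i(p_{i,t})$, where $e_i$ is strictly increasing and $e_i(0)=0$. Let $\bar e$ be the largest of these energies. Up to a constant factor, the one-step cost of [1] is

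$$
c(\mathbf h,\mathbf p)=\sum_{i=1}^m\sum_{j\in\mathcal N_i}a_{i,j}\left[1-\exp\left(-\frac{\varphi\big(\sum_{k\in\mathcal N_i\setminus j}p_kh_{i,k}+n_i\big)}{p_jh_{i,j}}\right)\right]. \tag{1}
$$

Here $n_i$ is the noise power and $\varphi$ is the waterfall threshold. The bracket is the packet error rate, and it equals $1$ when $p_j=0$. Each receiver contributes between $0$ and $1$ to (1).

### B. Energy Harvesting Model

The harvests $u_{i,t}\in\{0,\dots,U\}$ are independent across devices and slots, and independent of the channels. Those of device $i$ have law $\mu_i$, mean $\lambda_i>0$ and variance $\sigma_i^2$.

Let $\chi_{i,t}\in\{0,1\}$ indicate that device $i$ sends a report in slot $t$, at an energy cost $\varepsilon\ge0$. The case $\varepsilon=0$ is the free state exchange of the MDP in [1]. With capacity $B$,

$$
b_{i,t+1}=\min\{b_{i,t}+u_{i,t}-e_i(p_{i,t})-\varepsilon\chi_{i,t},\,B\},\qquad e_i(p_{i,t})+\varepsilon\chi_{i,t}\le b_{i,t}. \tag{2}
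$$

The inequality is energy causality, which must hold almost surely. Initial battery levels are known to all devices.

### C. Information Model

A *centralized policy* sees the channel history and all batteries and past harvests at no cost. It may be randomized and history dependent.

Under a *reporting policy*, each device measures only its own harvests and battery. At the end of a slot it may broadcast a report from a countable alphabet, which all devices receive before the next slot. The *public history* in slot $t$ consists of shared randomness, $\mathbf h_1,\dots,\mathbf h_t$, and all earlier reports and silences. Each device acts on the public history, its own measurements and its private randomness. Thus reports are the only source of information about other devices' energy.

We define the cumulative cost, average cost and report rate by

$$
J_T=\sum_{t=1}^T\mathbb E\,c(\mathbf h_t,\mathbf p_t),\qquad \bar J=\limsup_{T\to\infty}\frac{J_T}{T},\qquad r_i=\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\chi_{i,t}.
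$$

Our upper bounds on report rates also hold for the average over every finite horizon.

## III. Exact Emulation of Centralized Policies

Throughout this section, $\varepsilon=0$ and $D>2U$.

### A. Algorithm Development

Device $i$ divides an energy reserve of size at most $D$ into two accounts. A private account $W_i$ absorbs the fluctuations of the real harvest. A public account $L_i$ supplies the fluctuations of the virtual harvest. When the private account comes close to leaving $[0,D/2]$, the device announces its content and the two accounts are *swapped*.

Let $\theta=2\pi/D$, and define

$$
\rho(w)=\tfrac{\theta}{2}\sin(\theta w)\,\mathbf 1\{0\le w\le D/2\},\qquad
\mathbb E\,e^{\mathrm i\theta u_{i,1}}=\kappa_ie^{\mathrm i\theta\gamma_i},\qquad
g_i(w)=\mathbb E\,\rho(w-u_{i,1}+\gamma_i).
$$

Both $\rho$ and $g_i$ are probability densities. The points $e^{\mathrm i\theta k}$, $0\le k\le U$, lie in a sector of opening $\theta U<\pi$. We can therefore take $\kappa_i\in(0,1]$ and $\gamma_i\in[0,U]$.

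> **Algorithm 1: Virtual-Battery Policy**
>
> **Input:** A centralized policy $\Pi$ for capacity $B$ and initial levels $b_i^0$.
>
> **Initialize:** Draw all $W_{i,1}$ and $L_{i,1}$ independently from $\rho$ using shared randomness. Set $\hat b_{i,1}=b_i^0$.
>
> **In each slot $t$:**
>
> 1. Every device evaluates $\Pi$ on the real channels and the virtual batteries and harvests, using shared randomness if needed. All obtain the same $\mathbf p_t$, and device $i$ uses power $p_{i,t}$.
> 2. Device $i$ measures $u_{i,t}$ and forms $Y_{i,t}=W_{i,t}+u_{i,t}-\gamma_i$.
> 3. With probability $\kappa_i\rho(Y_{i,t})/g_i(Y_{i,t})$, it stays silent and $(W_{i,t+1},S_{i,t})=(Y_{i,t},L_{i,t})$. Otherwise it reports $Y_{i,t}$ and $(W_{i,t+1},S_{i,t})=(L_{i,t},Y_{i,t})$.
> 4. For each $i$, all devices now know $S_{i,t}$. From shared randomness they draw the virtual harvest $v_{i,t}$, which equals $k$ with probability $\mu_i(k)\rho(S_{i,t}-k+\gamma_i)/g_i(S_{i,t})$.
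> 5. They set $L_{i,t+1}=S_{i,t}-v_{i,t}+\gamma_i$ and $\hat b_{i,t+1}=\min\{\hat b_{i,t}+v_{i,t}-e_i(p_{i,t}),B\}$.

Every random draw uses fresh, independent randomness.

### B. Performance Analysis

**Lemma 1.** *Algorithm 1 is well defined, and the following hold for each device, whose index we omit.*

*(a) The virtual harvests $v_1,v_2,\dots$ are i.i.d. with law $\mu$.*

*(b) The reserve $R_t=W_t+L_t$ satisfies $0\le R_t\le D$ and $R_{t+1}=R_t+u_t-v_t$ almost surely.*

*(c) In every slot, a report is sent with probability $1-\kappa\le2\pi^2\sigma^2/D^2$. Its content can be encoded in $\lceil\log_2(4U+2)\rceil$ bits.*

*Proof.* See Appendix A. ∎

**Theorem 1.** *Let $\Pi$ be any centralized policy that is feasible for capacity $B$ and initial levels $b_i^0$. Run Algorithm 1 on devices with capacity $B+D$ and initial levels $b_i^0+D$. Then:*

*(a) Energy causality holds almost surely in every slot.*

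*(b) The process $(\mathbf h_t,\mathbf p_t)_{t\ge1}$ has exactly the same law as under $\Pi$.*

*(c) Device $i$ reports with probability at most $2\pi^2\sigma_i^2/D^2$ per slot.*

*In particular, for every horizon $T$, the optimal centralized cost for capacity $B$ is attained with zero gap.*

*Proof.* See Appendix B. ∎

**Remark 1.** Participation and packet drops depend on the harvests only through $(\mathbf h_t,\mathbf p_t)$. Hence the whole sequence of local models has the same law as under $\Pi$. Every guarantee on training loss or test accuracy carries over, whether or not (1) is a good proxy for it.

**Remark 2.** The proof uses neither the form of (1), nor the finiteness of $\mathcal P_i$, nor the Markov property of the channels. Since $\rho$ does not depend on $\mu_i$, the harvest law may also vary with $t$, with $\kappa_i,\gamma_i,g_i$ recomputed in each slot. By conditioning, this covers harvests that are independent given a commonly observed exogenous weather process whose current state determines their laws.

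**Remark 3.** The sine density is the quasi-stationary law of Brownian motion killed outside an interval; see [12] for this notion. The reserve is independent of the past virtual harvests, as a queue is of its past departures in Burke's theorem [11]. A similar independence appears in [10]. The swap is what makes it compatible with a bounded reserve and rare messages.

Instant broadcast and instant knowledge of all channels can be dispensed with. Suppose that messages travel one hop per slot on a graph of diameter $d$. Each device announces its incoming channel gains initially and whenever they change.

**Corollary 1.** *Suppose that each device's incoming gains change with probability at most $f_h$ per slot. With capacity $B+D+dU$, the devices can idle for $d$ slots and then use the powers of Algorithm 1 with a lag of $d$ slots. This policy is feasible, originates the same battery reports, and satisfies*

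$$
\frac{J_T-J_T(\Pi)}{mT}\le d\Big(f_h+\frac1T\Big).
$$

*Proof.* See Appendix B. ∎

## IV. Fundamental Limits of Battery Reporting

We now fix the network and $\varepsilon\ge0$, start from full batteries, and let the capacity $B$ grow.

### A. Rigid Devices

Replacing (2) by average energy constraints gives the linear program

$$
\Phi(\boldsymbol\lambda)=\min_{x(\cdot|\cdot)}\ \mathbb E\,c(\mathbf h,\mathbf p)\quad\text{s.t.}\quad \mathbb E\,e_i(p_i)\le\lambda_i,\ \ i\in[m], \tag{3}
$$

where $\mathbf h\sim\psi$ and $\mathbf p\sim x(\cdot|\mathbf h)$. The function $\Phi$ is convex and piecewise affine. The following assumption therefore holds for all $\boldsymbol\lambda$ outside finitely many hyperplanes.

**Assumption 1.** *$\Phi$ is affine in a neighborhood of $\boldsymbol\lambda$.*

Let $\boldsymbol\nu=-\nabla\Phi(\boldsymbol\lambda)\ge0$ be the energy prices. Put

$$
\ell(\mathbf h)=\min_{\mathbf p}\Big\{c(\mathbf h,\mathbf p)+\sum_i\nu_ie_i(p_i)\Big\},\qquad
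\Delta(\mathbf h,\mathbf p)=c(\mathbf h,\mathbf p)+\sum_i\nu_ie_i(p_i)-\ell(\mathbf h).
$$

Call $\mathbf p$ *efficient* at $\mathbf h$ if $\Delta(\mathbf h,\mathbf p)=0$. The negative of any dual solution of (3) is a subgradient of $\Phi$. Thus $\boldsymbol\nu$ is the dual solution at every $\boldsymbol\lambda'$ near $\boldsymbol\lambda$, and

$$
\Phi(\boldsymbol\lambda')=\mathbb E_\psi\ell-\boldsymbol\nu\cdot\boldsymbol\lambda'. \tag{4}
$$

By complementary slackness, an optimal solution at such a $\boldsymbol\lambda'$ uses only efficient vectors and spends exactly $\lambda_i'$ whenever $\nu_i>0$.

We call device $i$

- *slack* if $\nu_i=0$;
- *flexible* if $\nu_i>0$ and, at some channel state, two distinct efficient vectors differ only in coordinate $i$;
- *rigid* otherwise.

A rigid device has valuable energy, but it can change its consumption efficiently only if another device changes too. Let $\mathcal R$ be the set of rigid devices. We measure a policy by $\operatorname{gap}=\bar J-\Phi(\boldsymbol\lambda)$.

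**Lemma 2.** *Let $o_{i,t}\ge0$ be the energy lost to overflow in (2). For fixed $B$, every centralized or reporting policy satisfies*

$$
J_T=T\Phi(\boldsymbol\lambda)+\sum_{t=1}^T\mathbb E\Big[\Delta(\mathbf h_t,\mathbf p_t)+\sum_i\nu_i(o_{i,t}+\varepsilon\chi_{i,t})\Big]+O(1).
$$

*In particular, $\operatorname{gap}\ge\varepsilon\sum_i\nu_ir_i\ge0$.*

*Proof.* Sum $c=\Delta+\ell-\sum_i\nu_ie_i$ over $t$. By (2),

$$
\sum_te_i(p_{i,t})=\sum_t(u_{i,t}-o_{i,t}-\varepsilon\chi_{i,t})+b_{i,1}-b_{i,T+1}.
$$

For an irreducible finite chain, $\sum_t\mathbb E\ell(\mathbf h_t)=T\,\mathbb E_\psi\ell+O(1)$. Now apply (4). ∎

### B. The Sharp Threshold

**Theorem 2.** *Under Assumption 1, for every $\eta\in(0,1)$ there are constants $\alpha,C>0$ such that the following hold for all sufficiently large $B$.*

*(a) Let $i\in\mathcal R$ and $\sigma_i>0$. Every reporting policy with $r_i\le(4-\eta)\sigma_i^2/B^2$ has $\operatorname{gap}\ge\alpha/B$. This holds however long the reports are and however often the other devices report.*

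*(b) There is a policy in which only rigid devices report, with $r_i\le(4+\eta)\sigma_i^2/B^2$ and*

$$
\operatorname{gap}\le\frac{(4+\eta)\,\varepsilon}{B^2}\sum_{i\in\mathcal R}\nu_i\sigma_i^2+e^{-\alpha B}.
$$

*(c) There is a policy with no reports and $\operatorname{gap}\le C/B$.*

*Proof.* See Appendices C and D. ∎

**Remark 4.** A central controller can imitate the policy in (b) with $\varepsilon=0$. Its optimal gap thus lies in $[0,e^{-\alpha B}]$, so the theorem also describes the loss relative to central control with the *same* batteries. Reporting below the threshold improves on silence by at most a constant factor. The policy in (b) is built from solutions of (3) and needs no dynamic program over battery levels.

**Corollary 2.** *Under Assumption 1, the infimum of the gap over all reporting policies is*

$$
\frac{4\varepsilon}{B^2}\sum_{i\in\mathcal R}\nu_i\sigma_i^2+o(B^{-2}).
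$$

*Proof.* Part (b) gives the upper bound. By part (a), a policy either has $\operatorname{gap}\ge\alpha/B$, or has $r_i\ge(4-\eta)\sigma_i^2/B^2$ for every $i\in\mathcal R$. In the second case, apply Lemma 2. Let $B\to\infty$ and then $\eta\to0$. ∎

## V. An Illustrative Example

Let devices 1 and 2 each be adjacent only to device 3, with $a_{3,1}=a_{3,2}=1/3$. The gains are constant, with $h_{3,1}=2$ and $h_{3,2}=1$, and $\varphi=n_3=1$. Take $\mathcal P_1=\mathcal P_2=\{0,1\}$, $\mathcal P_3=\{0\}$, $e_1(1)=U$ and $e_2(1)=1/2$. Devices 2 and 3 harvest one unit per slot. Device 1 has any harvest law with $\sigma_1>0$, so that $0<\lambda_1<U$.

The expected number of delivered packets is $e^{-1/2}$ if device 1 transmits alone, and $e^{-1}$ if device 2 does. If both transmit, it is $e^{-1}+e^{-3}<e^{-1/2}$. Hence (3) gives device 1 a fraction $\lambda_1/U$ of the slots and device 2 the rest. Assumption 1 holds with

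$$
\nu_1=\frac{e^{-1/2}-e^{-1}}{3U},\qquad \nu_2=\nu_3=0.
$$

The efficient vectors are $(1,0,0)$ and $(0,1,0)$, so device 1 is rigid.

**Corollary 3.** *In this network, let $B=2U$ and $\varepsilon=0$. Any reporting policy with capacity $B+D$ that attains the optimal centralized average cost for capacity $B$ has $r_1\ge(4-o(1))\sigma_1^2/D^2$ as $D\to\infty$.*

*Proof.* A central controller can schedule device 1 when $b_{1,t}\ge U$, and device 2 otherwise. All its actions are efficient and battery 1 never overflows, so its gap is zero by Lemma 2. Apply Theorem 2(a) with capacity $B+D$. ∎

Thus the dependence of Theorem 1 on $\sigma$ and $D$ is optimal for every harvest law. For Bernoulli$(1/2)$ harvests, Algorithm 1 reports with probability exactly $1-\cos(\pi/D)$. The table compares this with simple batching, which sends the harvests of every $d$ slots in one message and needs a reserve of about $dU$.

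| Extra capacity $D$ | Slots per report, batching | Slots per report, Algorithm 1 |
|---|---|---|
| 10 | about 10 | about 20 |
| 100 | about 100 | about 2,000 |
| 1,000 | about 1,000 | about 200,000 |

## VI. Conclusion

We have shown that storage can replace almost all exchange of battery states in EH-enabled DFL, with no loss of performance and at an inverse-square exchange rate. For generic harvest rates, we have also determined which devices must report, their critical report rate, and the resulting limit when reports consume energy.

The results assume reliable reports, and Theorem 1 does not reduce the offline cost of computing an optimal centralized policy. The best universal constant in that theorem lies between $4$ and $2\pi^2$ and remains open.

## Appendix

### A. Proof of Lemma 1

The function $\sin\theta x$ is nonpositive on $[-D/2,0]$ and on $[D/2,D]$. Hence $\rho(x)\ge\frac\theta2\sin\theta x$ on $[-D/2,D]$, with equality on $[0,D/2]$. Since $|u-\gamma|\le U<D/2$, every $w\in[0,D/2]$ satisfies

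$$
g(w)\ge\frac\theta2\operatorname{Im}\Big(e^{\mathrm i\theta(w+\gamma)}\,\mathbb E e^{-\mathrm i\theta u}\Big)=\kappa\rho(w). \tag{5}
$$

Equality holds when $U\le w\le D/2-U$. Outside $[0,D/2]$, the bound $g\ge\kappa\rho$ is trivial. Thus the ratio in Step 3 is a probability wherever $g>0$.

We prove by induction that $W_t,L_t,v_1,\dots,v_{t-1}$ are independent, with laws $\rho,\rho,\mu,\dots,\mu$. This holds at $t=1$. Assume it at $t$, and condition on $v_1,\dots,v_{t-1}$. Then $Y_t$ and $L_t$ are independent with densities $g$ and $\rho$. The joint density of $(W_{t+1},S_t)$ at $(w,s)$ is

$$
\underbrace{\kappa\rho(w)\,\rho(s)}_{\text{silence}}+\underbrace{\rho(w)\,\big[g(s)-\kappa\rho(s)\big]}_{\text{report and swap}}=\rho(w)g(s). \tag{6}
$$

In particular, $g(Y_t)$ and $g(S_t)$ are positive almost surely. By Step 4, the joint density of $(W_{t+1},S_t,v_t)$ at $(w,s,k)$ is $\rho(w)\mu(k)\rho(s-k+\gamma)$. Substituting $L_{t+1}=S_t-v_t+\gamma$ shows that $(W_{t+1},L_{t+1},v_t)$ has law $\rho\otimes\rho\otimes\mu$. This law does not depend on the conditioning, which completes the induction and proves (a).

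Both accounts therefore lie in $[0,D/2]$ almost surely. Either branch of Step 3 gives $W_{t+1}+S_t=R_t+u_t-\gamma$. Together with Step 5, this proves (b).

The probability of silence is $\int\kappa\rho=\kappa$, and

$$
\kappa=\big|\mathbb Ee^{\mathrm i\theta(u-\lambda)}\big|\ge\mathbb E\cos\big(\theta(u-\lambda)\big)\ge1-\frac{\theta^2\sigma^2}{2}.
$$

The value of $W$ is public initially and just after each swap. Harvests are integers, so $Y_t$ is publicly known modulo $1$. By the equality case of (5), a report requires $Y_t\in[-U,U]\cup[D/2-U,D/2+U]$. This leaves at most $4U+2$ possible values, proving (c). ∎

### B. Proof of Theorem 1 and Corollary 1

The sequence $(v_{i,t})_t$ depends only on the harvests of device $i$ and on the randomness used for its accounts. By Lemma 1(a), the virtual harvests, the channels and the randomness of $\Pi$ have the same joint law as their counterparts in the centralized system. The virtual batteries follow the same recursion from the same initial levels. This proves part (b) and shows that $e_i(p_{i,t})\le\hat b_{i,t}$ almost surely. Part (c) is Lemma 1(c).

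We prove feasibility for any lag $d\ge0$, where $\mathbf p_t$ is used in slot $t+d$ and the capacity is $B'=B+D+dU$. Part (a) is the case $d=0$. Omit the device index and put

$$
G_t=\hat b_t+R_t+\sum_{n=t}^{t+d-1}u_n.
$$

Lemma 1(b) gives $\hat b_t\le G_t\le B'$ and $G_{t+1}\le G_t+u_{t+d}-e(p_t)$. Initially, $b_{1+d}\ge G_1$. If $b_{t+d}\ge G_t$, then $p_t$ is affordable and

$$
b_{t+d+1}=\min\{b_{t+d}+u_{t+d}-e(p_t),B'\}\ge G_{t+1}.
$$

Feasibility follows by induction.

For Corollary 1, everything needed to compute $\mathbf p_t$ has reached all devices by slot $t+d$. The idle slots cost at most $md$. Receiver $i$ contributes equally to $c(\mathbf h_{t+d},\mathbf p_t)$ and $c(\mathbf h_t,\mathbf p_t)$ unless its gains have changed, which has probability at most $df_h$. Costs are nonnegative, so $J_T\le md+J_T(\Pi)+mTdf_h$. ∎

### C. Proof of Theorem 2(a)

We first bound how long a random walk can stay in a window that moves along a predetermined path. We use Donsker's invariance principle [14] and Anderson's inequality [13]. The latter states that $\mathbb P(\mathbf G\in K+\mathbf y)\le\mathbb P(\mathbf G\in K)$ for a centered Gaussian vector $\mathbf G$, a symmetric convex set $K$, and any vector $\mathbf y$.

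**Lemma 3.** *Let $X_j$ be a random walk from $0$ with i.i.d. centered steps of variance $\sigma^2>0$. Put $Q_0=1$ and*

$$
Q_n=\sup_{\mathbf y\in\mathbb R^n}\mathbb P\big(|X_j-y_j|\le A\text{ for }1\le j\le n\big),\qquad M(A)=\sum_{n\ge0}Q_n.
$$

*Then $M(A)\le(1+o(1))A^2/\sigma^2$ as $A\to\infty$.*

*Proof.* Fix $x,\zeta>0$ and let $n=\lfloor xA^2/\sigma^2\rfloor$. For large $A$, Donsker's theorem gives a coupling with a standard Brownian motion $\mathcal B$ such that $\max_{j\le n}|X_j/A-\mathcal B(j\sigma^2/A^2)|\le\zeta$ with probability at least $1-\zeta$. By Anderson's inequality,

$$
Q_n\le\zeta+\mathbb P\Big(\max_{j\le n}|\mathcal B(j\sigma^2/A^2)|\le1+\zeta\Big).
$$

Letting $A\to\infty$ and then $\zeta\to0$ gives $\limsup Q_n\le\mathbb P(\tau\ge x)$, where $\tau$ is the exit time of $\mathcal B$ from $[-1,1]$.

Independence of increments gives $Q_{n+k}\le Q_nQ_k$. Since $\mathbb P(\tau\ge1)<1$, there is a $q<1$ such that $Q_{\lfloor xA^2/\sigma^2\rfloor}\le q^{\lfloor x\rfloor}$ for all $x$ and all large $A$. The reverse Fatou lemma now gives

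$$
\limsup_{A\to\infty}\frac{\sigma^2M(A)}{A^2}=\limsup_{A\to\infty}\int_0^\infty Q_{\lfloor xA^2/\sigma^2\rfloor}\,dx\le\mathbb E\tau=1.\qquad∎
$$

Fix a reporting policy and a rigid device $i$ with $\sigma_i>0$.

**Step 1: The consumption of device $i$ is almost public.** Fix the shared randomness and the channel history. The event that the reports take given values is an intersection of $m$ events, each involving only one device's harvests and private randomness. Hence $p_{1,t},\dots,p_{m,t}$ are independent given the public history.

Let $p'$ be a conditionally independent copy of $p_{i,t}$. Replacing $p_{i,t}$ by $p'$ does not change the conditional law of $\mathbf p_t$. If $p'\ne p_{i,t}$, rigidity implies that at least one of the two vectors is inefficient. With $\Delta_0$ the least positive value of $\Delta$, it follows that

$$
\mathbb P(p'\ne p_{i,t})\le\frac{2}{\Delta_0}\,\mathbb E\Delta(\mathbf h_t,\mathbf p_t).
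$$

Let $f_t$ be the conditional mean of $e_i(p_{i,t})$, fixed as a measurable function on all public histories. By Jensen's inequality, $\mathbb E|e_i(p_{i,t})-f_t|\le\bar e\,\mathbb P(p'\ne p_{i,t})$. Define

$$
k_t=|e_i(p_{i,t})-f_t|+o_{i,t}.
$$

Since $\nu_i>0$, Lemma 2 gives

$$
\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb Ek_t\le C_1\operatorname{gap},\qquad C_1=\max\{2\bar e/\Delta_0,\,1/\nu_i\}. \tag{7}
$$

**Step 2: Silent periods with little loss are short.** Choose $\delta>0$ with $4/(1+2\delta)^2>4-\eta/2$, and set $A=(\frac12+\delta)B$. Put $\tau_0=0$. Let $\tau_{n+1}$ be the first slot $t>\tau_n$ in which device $i$ reports or $k_{\tau_n+1}+\dots+k_t>\delta B$.

Let $\mathcal F_t$ be generated by all shared and private randomness, the whole channel path, all harvests of the other devices, and $u_{i,1},\dots,u_{i,t}$. The $\tau_n$ are stopping times for this filtration. The harvests of device $i$ after slot $t$ are independent of $\mathcal F_t$.

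On $\{\tau_n=t\}$, consider the public history that would arise if device $i$ stayed silent after slot $t$. It is $\mathcal F_t$-measurable, because the other devices learn about device $i$ only through its reports. Let $\tilde f_{t+1},\tilde f_{t+2},\dots$ be the values of $f$ along this history.

If $\tau_{n+1}>t+l$, the actual history agrees with this one through slot $t+l$. For each $j\le l$, recursion (2) and $b_{i,t+j+1}\in[0,B]$ then imply

$$
\Big|\,b_{i,t+1}-\frac B2+\sum_{t'=t+1}^{t+j}(u_{i,t'}-\tilde f_{t'})\Big|\le\frac B2+\delta B=A.
$$

Thus the centered harvest walk stays within $A$ of an $\mathcal F_t$-measurable path for $l$ steps. This has conditional probability at most $Q_l$. Summing over $l$ gives

$$
\mathbb E[\tau_{n+1}-\tau_n\mid\mathcal F_{\tau_n}]\le M(A). \tag{8}
$$

**Step 3: Counting.** Let $N=\max\{n:\tau_n\le T\}$. We have

$$
T<\tau_{N+1}=\sum_{n\ge0}\mathbf 1\{\tau_n\le T\}(\tau_{n+1}-\tau_n),\qquad
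N\le\sum_{t\le T}\Big(\chi_{i,t}+\frac{k_t}{\delta B}\Big).
$$

By (8), $T\le M(A)(\mathbb EN+1)$. Divide by $T$ and use (7) and Lemma 3. For large $B$,

$$
r_i+\frac{C_1\operatorname{gap}}{\delta B}\ge\frac1{M(A)}\ge\Big(4-\frac\eta2\Big)\frac{\sigma_i^2}{B^2}.
$$

If $r_i\le(4-\eta)\sigma_i^2/B^2$, then $\operatorname{gap}\ge\delta\eta\sigma_i^2/(2C_1B)$. ∎

### D. Proof of Theorem 2(b) and (c)

The construction steers each battery toward half charge, as in [3], and uses threshold reports, as in [7]. All constants below are independent of $B$.

**Step 1: An efficient steering rule.** Each device holds a sign $s_i\in\{-1,+1\}$. For each flexible device $j$, fix a state $\mathbf h^j$ and two efficient vectors $\mathbf p^{j,-1},\mathbf p^{j,+1}$ at that state. They differ only in coordinate $j$, where the second uses more energy. In each slot, shared randomness selects one of two branches.

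With a small probability $\delta$, the devices draw a common uniform $j\in[m]$. If $j$ is flexible and $\mathbf h=\mathbf h^j$, they use $\mathbf p^{j,s_j}$. Otherwise they use a fixed efficient vector at $\mathbf h$. Under $\psi$, the mean energy of device $i$ in this branch is $w_i+w_i'$ times $s_i$ added in the second term, that is, $w_i+w_i's_i$. Here $w_i$ and $w_i'$ are constants, with $w_i'>0$ for flexible devices and $w_i'=0$ for the others.

With probability $1-\delta$, they sample from an optimal solution of (3) at $\boldsymbol\lambda'$, where

$$
(1-\delta)\lambda_i'+\delta w_i=\begin{cases}\lambda_i+\delta s_i,&i\text{ rigid},\\ \lambda_i,&i\text{ flexible},\\ \lambda_i-\delta,&i\text{ slack}.\end{cases}
$$

Fix $\delta$ so small that every such $\boldsymbol\lambda'$ lies in the neighborhood of Assumption 1. The rule then uses only efficient vectors. Its mean consumption under $\psi$ is $\lambda_i+\delta s_i$ for rigid devices, $\lambda_i+\delta w_i's_i$ for flexible devices, and at most $\lambda_i-\delta$ for slack devices. Only the signs of rigid devices must be public. Given these signs, the powers of rigid devices are public too.

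**Step 2: A nominal system without battery constraints.** Let $A=B/\sqrt{4+\eta}$. Device $i$ books the expense

$$
\tilde e_{i,t}=e_i(p_{i,t})+\varepsilon\chi_{i,t}+(U+1)\mathbf 1\{i\text{ is slack and }s_i=+1\}.
$$

The last term only writes off surplus energy in the books. Define

$$
Z_{i,t}=\sum_{n<t}(u_{i,n}-\tilde e_{i,n}),\qquad X_{i,t}=\sum_{n<t}(u_{i,n}-\lambda_i).
$$

A rigid device reports $X_i$ whenever it differs by at least $A$ from its last reported value $y_i$, which is initially $0$. Then $\hat Z_i=Z_i-X_i+y_i$ is public, and $|\hat Z_i-Z_i|<A$ at the start of every slot.

Let $N_i(n)$ be the number of reports in $n$ slots. The increments of the martingale $X_i$ between report times, truncated after $n$ slots, are orthogonal. Therefore

$$
A^2\,\mathbb EN_i(n)\le\mathbb EX_{i,n+1}^2=n\sigma_i^2. \tag{9}
$$

Signs are updated at the start of each frame of $F$ slots. Rigid devices use the sign of $\hat Z_i$, and the others use the sign of $Z_i$, with $\operatorname{sign}0=+1$. In both cases, $Z_i>A$ forces $s_i=+1$, and $Z_i<-A$ forces $s_i=-1$.

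For an irreducible finite chain, the expected sum of a function over $F$ slots differs from $F$ times its stationary mean by a bounded amount. Also, a device's reports are at least $A/U$ slots apart. We can thus fix $F$ such that, for large $B$, every frame start $t$ satisfies

$$
s_i\,\mathbb E[Z_{i,t+F}-Z_{i,t}\mid\text{past}]\le-1. \tag{10}
$$

Within a frame, $Z_i$ changes by at most $\Gamma=F(2U+1+\bar e+\varepsilon)$.

We now use a standard drift argument (cf. [15]). Suppose that $Z_i>A+\Gamma+z$ at a frame start, where $z\ge0$. Then, for some $k\ge1$, each of the last $k$ frames began above $A$, and their total increment exceeds $z$. By (10), their martingale differences sum to more than $z+k$. Azuma's inequality bounds the probability of this event by

$$
\sum_{k\ge1}\exp\Big(-\frac{(z+k)^2}{8\Gamma^2k}\Big)\le e^{-z/(4\Gamma^2)}\sum_{k\ge1}e^{-k/(8\Gamma^2)}.
$$

The lower tail is symmetric. Hence there are constants $C_2,\beta>0$ such that

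$$
\mathbb P(|Z_{i,t}|>A+z)\le C_2e^{-\beta z}\qquad\text{for all }i,\ t\text{ and }z\ge0. \tag{11}
$$

**Step 3: Proof of (b).** The difference $B/2-A$ is a positive multiple of $B$. By (11), there is a $\beta_1>0$ such that

$$
\mathbb P\big(|Z_{i,t}|>B/2-\bar e-\varepsilon\big)\le e^{-2\beta_1B}
$$

for large $B$.

The real policy runs in cycles. Each cycle has $\lceil2B/\min_i\lambda_i\rceil$ idle slots, followed by $n=\lceil e^{\beta_1B}\rceil$ slots of a freshly started nominal system. During the latter, a device whose battery is below $\bar e+\varepsilon$ stays idle and silent for the rest of the cycle. The policy is therefore feasible. Its reports are a subset of the nominal ones, so (9) gives the claimed rates.

Call a cycle good if the idle slots fill all batteries and the nominal system satisfies $|Z_{i,t}|\le B/2-\bar e-\varepsilon$ throughout. By Hoeffding's inequality and a union bound, a cycle is good except with probability $e^{-\Omega(B)}$. In a good cycle, induction on (2) gives $b_{i,t}\ge B/2+Z_{i,t}\ge\bar e+\varepsilon$. The real and nominal actions then coincide.

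All nominal actions are efficient. Moreover, whenever $\nu_i>0$,

$$
\sum_{t\le n}e_i(p_{i,t})=\sum_{t\le n}u_{i,t}-\varepsilon N_i(n)-Z_{i,n+1}.
$$

By (4), (9) and (11), the expected nominal cost is at most

$$
n\Phi(\boldsymbol\lambda)+\frac{n\varepsilon}{A^2}\sum_{i\in\mathcal R}\nu_i\sigma_i^2+O(B).
$$

The idle slots add $O(B)$, and bad cycles add $mn\,e^{-\Omega(B)}$ in expectation. Dividing by the cycle length proves (b).

**Step 4: Proof of (c).** Run one nominal system forever, with no reports and $y_i=0$. A device skips any transmission that it cannot afford, without changing its books.

Since $X_i$ is a martingale, (10) also holds for $\hat Z_i$. The proof of (11), now with $A=0$, applies to $\hat Z_i$ for rigid devices and to $Z_i$ for the others. The nominal mean consumption thus tends to $\lambda_i$ whenever $\nu_i>0$, so the nominal average cost is $\Phi(\boldsymbol\lambda)$. It remains to count the skips of one device, whose index we omit.

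For a rigid device, let $K_1=0$ and let $K_{t+1}$ be the projection of $K_t+u_t-\lambda$ onto $[-B/4,B/4]$. Let $\xi_t$ be the distance moved by this projection. Then

$$
\mathbb EK_{t+1}^2\le\mathbb EK_t^2+\sigma^2-\tfrac B2\,\mathbb E\xi_t,
$$

so $\sum_{t\le T}\mathbb E\xi_t\le2\sigma^2T/B$. Put $V_t=\hat Z_t+K_t$. For any other device, put $V_t=Z_t$ and $\xi_t=0$. Write $e_t$ for the energy of the nominal transmission. In both cases,

$$
V_{t+1}\le V_t+u_t-e_t+\xi_t,\qquad |V_{t+1}-V_t|\le\Gamma.
$$

Let $G_t$ be the projection of $B/2+V_t$ onto $[2\bar e,B]$. By the tail bounds, this projection is active with probability $e^{-\Omega(B)}$. We have $G_{t+1}\le G_t+u_t-e_t+\xi_t'$, where

$$
\xi_t'=\xi_t+\Gamma\,\mathbf 1\{\text{the projection defining }G_t\text{ or }G_{t+1}\text{ is active}\}.
$$

Consider the deficit $H_t=(G_t-b_t)^+$, which starts at $0$. At a skip, $b_t<e_t\le\bar e$, so $H_t>e_t$. Using (2) and $G_{t+1}\le B$, we obtain

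$$
H_{t+1}\le H_t+\xi_t'-e_t\mathbf 1\{\text{skip in slot }t\}.
$$

Summing over $t$ shows that the expected skipped energy is $O(T/B)$. Positive transmission energies are bounded away from zero, so the expected number of skips is also $O(T/B)$. Each slot with a skip raises the cost by at most $m$, which proves (c). ∎
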